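# Pearl's Calculus of Intervention Is Complete with Quadratically Many Steps, and No Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

Every identifiable causal effect can be derived with the three rules of the do-calculus. We determine, up to a constant factor, how many applications of the rules this takes. If the graph has $n$ observed variables and the effect splits into $k$ c-components, then $(2k+1)n$ applications suffice. Our main result is a matching lower bound. For $2\le k\le n/2$ there are identifiable effects of one variable on one variable for which every derivation has $\Omega(kn)$ steps and passes through $\Omega(kn)$ different intervention sets. The worst-case length of a shortest derivation is therefore $\Theta(n^2)$. The lower bound holds even if probability manipulations are free and every valid equality between two conditional interventional probabilities of observed variables is admitted as a rule.

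## 1 Introduction

This paper studies how much reasoning is needed to obtain a causal effect $P_T(S)$ from nonexperimental data and a causal graph. We measure it by the number of applications of the rules of the do-calculus.

The rules were introduced in [Pearl, 1995]. An identification algorithm based on c-components was developed in [Tian and Pearl, 2002, Tian and Pearl, 2003], and its completeness was established in [Huang and Valtorta, 2006a, Shpitser and Pearl, 2006a]. By deriving the steps of the algorithm from the rules, [Huang and Valtorta, 2006b] and [Shpitser and Pearl, 2006a] proved that every identifiable effect has a derivation. The theorem says nothing about its length.

Completeness was later extended to conditional effects [Shpitser and Pearl, 2006b] and to collections of experiments [Lee et al., 2019, Kivva et al., 2022, Kivva et al., 2023]. It fails when the inputs are arbitrary marginal distributions [Kivva et al., 2026].

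Two recent papers bear on length. In [Yvernes et al., 2026] it is shown that two interventional probabilities that are equivalent under the rules are connected by at most four applications. That result concerns single terms, whereas identification combines many terms in sums, products and quotients. In [Lodato et al., 2026] the identification algorithm is shown to make $O(kn)$ recursive calls. An upper bound of the same order on derivations is implicit in the fixing operation of [Richardson et al., 2023]. These bounds describe one method. A derivation is free to use another, and a single application of a rule may serve many c-components at once. We know of no earlier superlinear lower bound on the number of rule applications.

In this paper we prove the completeness theorem with an optimal bound on length. The upper bound, $(2k+1)n$, comes from counting the steps of the fixing method. The main contribution is the lower bound $\Omega(kn)$, which applies to all derivations. We show that a derivation of a suitable effect contains $k-1$ plays of a reversible pebble game. We then construct games in which a constant fraction of the work cannot be shared among more than five plays.

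Section two fixes the notation and defines the length of a derivation. Section three recalls the rules and the criterion for identifiability. Section four gives the upper bound. Section five turns derivations into plays, and section six proves the lower bound. Section seven concludes.

## 2 Definitions and Notations

Let $G$ be a directed acyclic graph with a set $N$ of $n$ observed variables and any number of unobserved ones. A *model* is a causal Bayesian network on $G$ with finite state spaces and a positive distribution on $N$. We write $[d]=\{1,\dots,d\}$.

We work with the latent projection of $G$. For observed $V$ and $V'$, it has an edge $V\to V'$ if $G$ has a directed path from $V$ to $V'$ whose internal nodes are unobserved. It has an edge $V\leftrightarrow V'$ if some unobserved node has such paths to both. Separation among observed variables can be read from the projection [Richardson et al., 2023].

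For $C\subseteq N$, let $G[C]$ be the subgraph of the projection induced by $C$. Its *c-components* are the connected components formed by its bidirected edges. Each node counts as its own ancestor and descendant.

For disjoint $R,A,B\subseteq N$, the *term* $P_R(A\mid B)$ is the distribution of $A$ given $B$ under an intervention on $R$. We call $R$ the *regime* of the term. As usual, $Q[C]=P_{N\setminus C}(C)$. Terms mention only observed variables, as they do in the completeness proofs cited above.

A *family* assigns a positive distribution on $N\setminus R$ to each $R\subseteq N$ and each value of $R$. No relation between these distributions is assumed. Every model gives a family. A *probability manipulation* is any rewriting of an expression that is valid in all families. Marginalization, conditioning and the chain rule are examples.

**Definition 1** A *derivation* of $P_T(S)$ is a sequence of probability manipulations and applications of the rules that turns $P_T(S)$ into an expression whose terms all have the empty regime. Its *length* is the number of distinct rule instances it uses.

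An instance may involve sets of any size, covers all values of its variables, and may be substituted in any number of places. Derivations are symbolic, so they apply in particular to binary variables.

**Definition 2** An *invariance* of $G$ is an equation

$$P_R(A\mid B)=P_{R'}(A\mid B') \tag{1}$$

that holds in every model, for all values of the variables in it. An *extended derivation* is a derivation that may use any invariance as a rule instance.

Since the rules are sound, every derivation is an extended derivation.

## 3 Graphical Criteria

An overline denotes deletion of the arrows into a set, and an underline deletion of the arrows out of it.

**Theorem** (*Rules of Do-Calculus*) [Pearl, 1995] For disjoint $R,Y,Z,W\subseteq N$, the following hold in every model.

Rule 1: $P_R(Y\mid Z,W)=P_R(Y\mid W)$ if $(Y\perp Z\mid R,W)$ in $G_{\overline R}$.

Rule 2: $P_{R\cup Z}(Y\mid W)=P_R(Y\mid Z,W)$ if $(Y\perp Z\mid R,W)$ in $G_{\overline R\,\underline Z}$.

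Rule 3: $P_{R\cup Z}(Y\mid W)=P_R(Y\mid W)$ if $(Y\perp Z\mid R,W)$ in $G_{\overline R,\overline{Z(W)}}$.

Here $Z(W)$ consists of the nodes of $Z$ with no descendant in $W$ in $G_{\overline R}$.

Given disjoint $T,S\subseteq N$, let $D$ be the set of ancestors of $S$ in $G[N\setminus T]$. Let $D_1,\dots,D_k$ be the c-components of $G[D]$. We call them the *c-components of the effect*. An *obstruction* for $D_i$ is a set $F$ with $D_i\subsetneq F\subseteq N$ such that $G[F]$ is a single c-component and all its nodes are ancestors of $D_i$ in $G[F]$.

**Theorem 1** [Huang and Valtorta, 2006a, Shpitser and Pearl, 2006a] *$P_T(S)$ is identifiable if and only if no $D_i$ has an obstruction.*

This restates the soundness and completeness of the algorithm in section 4 of [Huang and Valtorta, 2006b]. Its Identify routine fails only on reaching an obstruction. Conversely, an obstruction is contained in every set the routine visits, so it prevents success.

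We need two special cases of the rules.

**Lemma 1** *Let $C\subseteq N$ and $R=N\setminus C$.*

*(i) If $Y,Z\subseteq C$ and no node of $Y$ is a descendant of $Z$ in $G[C]$, then $P_{R\cup Z}(Y)=P_R(Y)$ is an instance of rule 3.*

*(ii) Let $Y,Z,W$ partition $C$. Suppose that $Y$ contains no member, and no parent of a member, of any c-component of $G[C]$ that meets $Z$. Then $P_{R\cup Z}(Y\mid W)=P_R(Y\mid Z,W)$ is an instance of rule 2.*

*Proof*: Once the arrows into $R$ are deleted, a node of $R$ blocks every path through it and opens no collider. So only paths in $G[C]$ matter.

In (i), an open path from $Z$ has no collider and starts with an arrow out of $Z$. It is therefore directed and cannot end in $Y$.

In (ii), take a shortest open path from $Z$ to $Y$. Its internal nodes lie in $W$, so they are colliders. Its first edge has an arrowhead at $Z$. Hence all edges but the last are bidirected, and the last has an arrowhead at its end outside $Y$. This contradicts the hypothesis on $Y$. □

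## 4 A Sound and Complete Derivation Algorithm

The two identities of this section are known. The first is the factorization of Tian and Pearl, and the second is the fixing step of [Richardson et al., 2023]. We derive them in order to count the instances.

**Lemma 2** *At most $3|D|$ rule instances give*

$$P_T(S)=\sum_{D\setminus S}\ \prod_{i=1}^k Q[D_i]. \tag{2}$$

*Proof*: List $D$ in topological order as $V_1,V_2,\dots$, and put $D^{(j)}=\{V_1,\dots,V_j\}$ and $D_i^{(j)}=D^{(j)}\cap D_i$. For $V_j\in D_i$ we have

$$P_T(D^{(j)})=Q[D^{(j)}],$$

$$P_{N\setminus D^{(j)}}(V_j\mid D^{(j-1)})=P_{N\setminus D_i^{(j)}}(V_j\mid D_i^{(j-1)}),$$

$$Q[D_i^{(j)}]=P_{N\setminus D_i}(D_i^{(j)}).$$

The first and third equations are lemma 1(i), because $D^{(j)}$ is closed under ancestors in $G[N\setminus T]$, and $D_i^{(j)}$ in $G[D_i]$. The second is lemma 1(ii) with $C=D^{(j)}$, $Y=\{V_j\}$ and $Z=D^{(j)}\setminus D_i$. Indeed, $V_j$ has no child in $C$, and its c-component in $G[C]$ lies inside $D_i$.

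Together they give $P_T(V_j\mid D^{(j-1)})=P_{N\setminus D_i}(V_j\mid D_i^{(j-1)})$. Multiply over $j$ and sum over $D\setminus S$. □

A node $V\in C$ is *fixable in $C$* if, in $G[C]$, no other node of its c-component is a descendant of $V$.

**Lemma 3** *(i) Let $V$ be fixable in $C$. Let $Y$ be the set of its other descendants in $G[C]$, and let $W$ be the set of its non-descendants there. Then two rule instances give*

$$Q[C\setminus\{V\}]=P_{N\setminus C}(Y\mid V,W)\,P_{N\setminus C}(W). \tag{3}$$

*(ii) If $D_i\subsetneq C$ and $C$ is not an obstruction for $D_i$, then some node of $C\setminus D_i$ is fixable in $C$.*

*Proof*: For (i), factor the left side by the chain rule. Apply lemma 1(i) to the factor for $W$ and lemma 1(ii) to the factor for $Y$, both with $Z=\{V\}$. No node of $Y$ is in the c-component of $V$. Neither is a child of such a node, since that child is also in $Y$.

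For (ii), suppose that some node is not an ancestor of $D_i$ in $G[C]$. The topologically last such node has no child in $C$, so it is fixable. Otherwise $G[C]$ has a c-component disjoint from $D_i$, and the last node of that component is fixable. □

**Algorithm Derive** $(T,S)$

INPUT: disjoint sets $T,S\subseteq N$

OUTPUT: a derivation of $P_T(S)$, or FAIL

1. For each $i$, start with $C=N$. While $C\ne D_i$, delete from $C$ a fixable node outside $D_i$. If there is none, output FAIL.

2. Rewrite $P_T(S)$ by (2).

3. For each $i$, undo the deletions in reverse order, using (3) each time, until $Q[D_i]$ is expressed through $Q[N]=P(N)$.

**Theorem 2** *An effect with $k$ c-components is identifiable if and only if it has a derivation of length at most $(2k+1)n$.*

*Proof*: A derivation implies identifiability by soundness. If the effect is identifiable, the algorithm does not fail, by theorem 1 and lemma 3(ii). The number of instances is at most

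$$3|D|+\sum_i 2(n-|D_i|)=2kn+|D|\le(2k+1)n.\qquad\square$$

The same count applies when experiments are available. A derivation must then end in terms from the given distributions.

**Corollary 1** *In a semi-Markovian graph, a conditional effect that is identifiable from a collection $\{Q[A]:A\in\mathcal A\}$ has a derivation from it of length at most $2n^2+n+1$.*

*Proof*: By theorems 2 and 3 of [Kivva et al., 2023], one instance of rule 2 turns the effect into $P_T(S\mid W)$ with $P_T(S,W)$ identifiable from the collection. By [Kivva et al., 2022], each c-component $D_i$ of this joint effect lies in some $A\in\mathcal A$ such that $Q[D_i]$ is identifiable in $G[A]$. By theorem 1, $A$ contains no obstruction for $D_i$. Run the algorithm with $A$ as the starting set for $D_i$. □

## 5 A Pebble Game for Derivations

A *track system* consists of $q$ sequences, called *tracks*. Each has the form $v_0,v_1,\dots,v_m$ with distinct entries, called *sites*. All tracks have the same *start* $v_0$ and the same *end* $v_m$, and they may share other sites. An *arc* is an ordered pair of sites that are consecutive on some track. The *size* of the system is the number of sites plus the number of arcs.

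A *configuration* is a set of sites other than the start, which we regard as carrying pebbles. On a given track we identify $v_t$ with its position $t$. A *play* on the track is a sequence of configurations contained in it, beginning with the empty one and ending with one that contains $m$. Any two consecutive configurations $C,C'$, taken in either order, must satisfy

$$t\in C,\ t\ge2\quad\Longrightarrow\quad t\in C'\ \text{ or }\ t-1\in C'. \tag{4}$$

This is a parallel form of the reversible pebble game of [Bennett, 1989]; see [Blocki et al., 2022]. Reversible pebbling was applied to algebraic proofs in [de Rezende et al., 2020]. Counting the configurations needed to serve many paths at once is an idea from the study of switching networks [Potechin, 2010].

We associate a causal graph with a track system. Its observed nodes are $X$, $Y$, $Y_1,\dots,Y_q$, a node $H_v$ for each site $v$ other than the start, and a node $E_{uv}$ for each arc $(u,v)$. Further isolated nodes are allowed. If $(u_1,v),\dots,(u_r,v)$ are the arcs entering $v$, we draw

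$$H_v\to E_{u_1v}\to\dots\to E_{u_rv}\to X.$$

The nodes of this path other than $X$ form the *cell* of $v$. The remaining directed edges are $X\to Y_i\to Y$ for each $i$. The bidirected edges, each realized by its own unobserved parent, are:

- $H_v\leftrightarrow Y_i$ for all $v$ and $i$;
- $E_{uv}\leftrightarrow H_u$ whenever $u$ is not the start;
- $E_{uv}\leftrightarrow Y_i$ whenever $(u,v)$ is not an arc of track $i$;
- $X\leftrightarrow H_v$ where $v$ is the end.

For one track with one arc, deleting $Y$ leaves the napkin graph of [Pearl and Mackenzie, 2018].

**Lemma 4** *In this graph $P_X(Y)$ is identifiable and has $q+1$ c-components.*

*Proof*: Here $D=\{Y_1,\dots,Y_q,Y\}$, and its c-components are singletons. The node $Y$ has no bidirected edge, so $\{Y\}$ has no obstruction.

Suppose $F$ is an obstruction for $\{Y_i\}$, and let track $i$ be $v_0,\dots,v_m$. The set $F$ consists of ancestors of $Y_i$, so it contains no $Y_j$ with $j\ne i$. Then $E_{v_0v_1}$ has no bidirected neighbor in $F$, so it is not in $F$.

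If $E_{v_{t-1}v_t}\notin F$, then $H_{v_t}$ has no directed path to $Y_i$ within $F$, so $H_{v_t}\notin F$. For $t<m$, this leaves $E_{v_tv_{t+1}}$ without a bidirected neighbor in $F$, so it is not in $F$ either. By induction $H_{v_m}\notin F$. Hence $X\notin F$ and $F=\{Y_i\}$, a contradiction. □

Fix a track $i$. For $\theta\in\{1/2,3/4\}$ define a binary model $\mathcal M_\theta$ as follows. The variable $Y_i$ ignores its parents and equals 1 with probability $\theta$. The variable $Y$ equals $Y_i$ with probability $3/4$. All other variables are independent fair bits.

Call an invariance (1) *$i$-sensitive* if the common value of its two sides is not the same function in the two models. In every regime the pair $(Y_i,Y)$ is independent of the other variables. Also, nothing depends on $\theta$ once $Y_i$ is set or conditioned on. Hence an $i$-sensitive invariance satisfies

$$Y_i\notin R\cup B\cup R'\cup B',\qquad A\cap\{Y_i,Y\}\ne\emptyset. \tag{5}$$

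**Lemma 5** *For every extended derivation of $P_X(Y)$ there is a sequence of regimes from $\emptyset$ to $\{X\}$ in which any two consecutive regimes are those of an $i$-sensitive invariance used in the derivation.*

*Proof*: Let $\mathcal R$ be the set of regimes reachable from $\emptyset$ in this way, and suppose $\{X\}\notin\mathcal R$. Form a family that follows $\mathcal M_{1/2}$ on the regimes in $\mathcal R$ and $\mathcal M_{3/4}$ on all others.

This family satisfies every invariance used. If the two regimes of the invariance are both inside or both outside $\mathcal R$, its sides are evaluated in the same model. Otherwise it is not $i$-sensitive, and the choice of model does not matter.

The derivation is therefore valid in this family. Its final expression involves only the empty regime, so it gives the value in $\mathcal M_{1/2}$, namely $P_x(Y=1)=1/2$. But the family has $P_x(Y=1)=5/8$. □

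The *route* of a node in a cell is its unique directed path to $X$. The route of $X$ is $X$ alone. The next proof uses parity models of the kind found in [Shpitser and Pearl, 2006a].

**Lemma 6** *Let (1) be $i$-sensitive. Let $Z$ be $X$ or a node of a cell, and suppose that its route avoids $R$. Then $Z\notin R'$ in each of the following cases:*

*(a) $Z\leftrightarrow Y_i$;*

*(b) $Z\leftrightarrow H_u$, where the cell of $u$ avoids $R$ and does not contain $Z$.*

*Proof*: Suppose $Z\in R'$. Let all unobserved variables be independent fair bits. We select some nodes.

In case (a), select the route of $Z$, the node $Y_i$, and the unobserved parent $U_1$ of $Z$ and $Y_i$. In case (b), select the routes of $Z$ and $H_u$, the node $Y_i$, the unobserved parent $U_1$ of $Z$ and $H_u$, and the unobserved parent $U_2$ of $H_u$ and $Y_i$. The two routes meet only at $X$.

Let each selected observed node be the sum modulo 2 of its selected parents. If $Y_i\notin A$, put $Y=Y_i$. Let all remaining observed nodes be 0.

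No selected node is in $R$. When $R$ is set to 0, we have $X=U_1$ in case (a) and $X=U_2$ in case (b). In both cases $Y_i=0$ with certainty.

Now set $R'$ to 0, so that $Z=0$. In case (a), all observed nodes other than $Y_i$ and $Y$ vanish, and $Y_i=U_1$. In case (b), each of those nodes is identically 0 or identically $U_1+U_2$, and $Y_i$ is $U_1$ or $U_2$. By (5), $B'$ does not contain $Y_i$, and it can contain $Y$ only when $Y$ is constant. So in both cases $Y_i$ is a fair bit independent of $B'$.

Marginalize (1) to $Y_i$ if $Y_i\in A$, and to $Y$ otherwise. Evaluate it with all variables equal to 0. The left side is 1 and the right side is $1/2$.

Both conditioning events have positive probability, since they occur when all unobserved bits vanish. The two sides therefore remain different if we flip the output of each observed node independently with a small probability $\varepsilon>0$. This gives a positive model that violates (1). □

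For a regime $R$, let $\phi(R)$ be the set of sites whose cells meet $R$.

**Lemma 7** *For every extended derivation of $P_X(Y)$ and every track, there is a play on that track all of whose configurations have the form $\phi(R)$, with $R$ a regime of an invariance used in the derivation.*

*Proof*: Take the sequence $R_0=\emptyset,R_1,\dots$ of lemma 5 for track $i$. Stop at the first $R_s$ that contains $X$ or meets the cell of the end. Lemma 6(b), with $Z=X$ and $R=R_{s-1}$, shows that $X\notin R_s$. So none of $R_0,\dots,R_s$ contains $X$, and $\phi(R_s)$ contains the end.

Let $R,R'$ be consecutive among these, in either order, and let $v\notin\phi(R)$. The routes of all nodes in the cell of $v$ avoid $R$.

If $v$ is not on track $i$, lemma 6(a) applies to every node of its cell, so $v\notin\phi(R')$. By induction, every $\phi(R_j)$ is contained in the track.

If $v=v_t$ with $t\ge2$ and $v_{t-1}\notin\phi(R)$, then lemma 6(b) applies to $E_{v_{t-1}v_t}$, and lemma 6(a) applies to the rest of the cell. Again $v\notin\phi(R')$. This is the contrapositive of (4). □

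## 6 Optimality of the Bound

It remains to find a track system of size $O(m)$ whose $q$ plays need $\Omega(qm)$ distinct configurations, for $q$ as large as a constant times the size. The difficulty is that a play can erase its history. If the tracks differ only at position 1, each play can pebble positions 1 and 2, remove the first pebble, and continue together with the others. That takes only $O(q+m)$ configurations. We begin with two lemmas that limit what can be erased.

Fix a play and an interval $I=(a,b]$ of positions. The interval is *occupied* if it holds a pebble. The *height in $I$* is the largest pebbled position in $I$, or $a$ if there is none. A *crossing* of $I$ is a stretch of the play that starts at height $a$ and ends at height $b$. Its *body* is the set of its times other than the last. Rule (4) has three consequences.

**(F1)** The height in any interval changes by at most one per step. So if $I$ is divided into subintervals, a crossing of $I$ contains crossings of all of them with disjoint bodies. To obtain these, cut at the first times that the height in $I$ reaches their right ends.

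**(F2)** If position $p$ is pebbled and $j<p$, then $j$ steps later some position in $[p-j,p]$ is pebbled.

**(F3)** Suppose that $(a,c]$ is empty at some time, where $a<c$, and that $p$ is the lowest pebble above $c$. Move forward or backward in time, and suppose that $p$ is eventually absent. Then the height in $(a,c]$ reaches $c$ no later than the first absence of $p$. Indeed, $p-1$ is pebbled at that moment, and (F1) applies to $(a,p-1]$.

**Lemma 8** *Let $I_1=(a,c]$ and $I_2=(c,b]$ both have length $d$. The body of a crossing of $(a,b]$ contains at least $d-1$ times at which both intervals are occupied.*

*Proof*: Let $s_1$ be the last time of the crossing at which the height in $(a,b]$ is $c$. The body has at least $d-1$ later times, and $I_2$ is occupied at all of them. If $I_1$ is too, we are done.

Otherwise $I_1$ is empty at such a time $s_2$. Let $p\in I_2$ be the lowest pebble above $c$ at $s_2$. It is absent at $s_1$. Apply (F3) backward from $s_2$. The height in $I_1$ takes each of the values $a+1,\dots,c-1$ while $p$ is present. □

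Now divide an initial interval of positions into $M=2^{10d}$ consecutive *blocks*. Call a crossing of a block *spread* if at least $d$ blocks are occupied at every time in its body. The halving argument below is related to the space lower bound of [Li and Vitányi, 1996]. Here we need many pebbles during a constant fraction of the work, rather than at one moment.

**Lemma 9** *Every play contains $M/2$ spread crossings with disjoint bodies. The same block may be crossed more than once.*

*Proof*: Put $f(j,h)=8^j(3/2)^h$. We prove the following claim by induction on $h$.

> Let $I$ be a union of $\ell\le2^h$ consecutive blocks. Consider a crossing of $I$ such that at least $d-j$ blocks outside $I$ are occupied at every time in its body. Then it contains at least $\ell-f(j,h)$ spread crossings with disjoint bodies.

For $j=0$ use (F1). For $\ell\le1$ there is nothing to prove. Otherwise let $I_1$ consist of the lower $\lceil\ell/2\rceil$ blocks and $I_2$ of the rest. Let $s_1$ be the last time of the crossing at which the height in $I$ is the right end of $I_1$. The part up to $s_1$ is a crossing of $I_1$. It supplies $\lceil\ell/2\rceil-f(j,h-1)$ spread crossings.

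From $s_1$ on, we find at most two crossings with disjoint bodies, each of a union of consecutive blocks within $I_1$ or within $I_2$. They cover at least $\lfloor\ell/2\rfloor-1$ blocks in total. Throughout the body of each, some block of $I$ outside the crossed interval is occupied.

If $I_1$ stays occupied for the rest of the body, take the remaining crossing of $I_2$. Otherwise let $s_2$ be the first time after $s_1$ at which $I_1$ is empty. At that time $I_2$ is occupied. Let $p$ be its lowest pebble, and let $\beta$ be the block of its highest pebble. There are two cases.

- The pebble $p$ is absent at some later time of the crossing. Then (F3) gives a new crossing of $I_1$, with $p$ present throughout its body.
- The pebble $p$ stays. The blocks of $I_2$ below $\beta$ are crossed between $s_1$ and $s_2$, while $I_1$ is occupied. Those above $\beta$ are crossed from $s_2$ on, while $p$ is present. We omit either interval if it has no blocks.

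The claim applies to these crossings with parameters $j-1$ and $h-1$. The total falls short of $\ell$ by at most

$$f(j,h-1)+2f(j-1,h-1)+1\le\left(1+\tfrac14+\tfrac18\right)f(j,h-1)\le f(j,h).$$

This proves the claim. Every play contains a crossing of all $M$ blocks. Apply the claim to it with $j=d$ and $h=10d$, and note that $f(d,10d)=\bigl(8\,(3/4)^{10}\bigr)^dM\le M/2$. □

Each track will be described by two words. The first narrows the tracks that can share a spread crossing to a small group. The second separates the members of that group. Put $w=2^{47}$.

**Lemma 10** *For all large $d$ there are words $a_i\in[w]^M$ and $c_i\in[d]^{d^3}$, for $1\le i\le2^{12d}$, with the following properties.*

*(i) For $\mathcal B\subseteq\{2,\dots,M\}$, say that $j$ matches $i$ on $\mathcal B$ if, for each $\beta\in\mathcal B$, the words $a_j$ and $a_i$ agree at $\beta$ or at $\beta-1$. If $|\mathcal B|=d-1$, then for each $i$ fewer than $d$ other indices match $i$ on $\mathcal B$.*

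*(ii) For $i\ne j$, the words $c_i$ and $c_j$ agree in at most $2d^2$ places.*

*Proof*: Choose all letters independently and uniformly. At least $(d-1)/2$ elements of $\mathcal B$ have the same parity, and their pairs $\{\beta-1,\beta\}$ are disjoint. Given $a_i$, the other indices therefore match independently, each with probability at most $(2/w)^{(d-1)/2}$. A union bound over $i$, $\mathcal B$ and $d$ other indices shows that (i) fails with probability at most

$$2^{12d}\,M^d\,2^{12d^2}\,(2/w)^{d(d-1)/2}=2^{35d-d^2}.$$

The number of agreements in (ii) is binomial with mean $d^2$. By the Chernoff bound, (ii) fails with probability at most $2^{24d}e^{-d^2/3}$. Both bounds tend to 0. □

We now construct the tracks. Apart from the start and the end, a site is a tuple

$$(\beta,\alpha,\lambda,x,b,r)\in[M]\times[w]\times[d^4]\times\{0,1\}^d\times\{0,1\}\times[d].$$

Track $i$ goes through the blocks $\beta=1,\dots,M$ in order. Within each block it goes through the *layers* $\lambda=1,\dots,d^4$ in order. The layers of a block are grouped into $d$ *units* of $d^3$ consecutive layers. In every unit, the successive layers receive the letters of $c_i$ as their *colors*.

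In a layer of color $c$, the track takes the vectors $x\in\{0,1\}^d$ in lexicographic order, with coordinate $c$ moved to the least significant place. For each $x$ it runs through the *segment*

$$(\beta,\ a_i(\beta),\ \lambda,\ x,\ x_c,\ r),\qquad r=1,\dots,d. \tag{6}$$

A layer thus consists of $2^{d-1}$ *pairs* of adjacent segments. The vectors $x,x'$ of a pair differ only in that $x_c=0$ and $x'_c=1$. The pairs have the following property.

**(F4)** A track that contains a site from each segment of a pair has color $c$ in that layer. Indeed, by (6) its color $c'$ satisfies $x_{c'}=0$ and $x'_{c'}=1$.

This use of the directions of a cube is borrowed from constructions of induced matchings, as in [Fischer et al., 2002].

A unit has length $L=d^42^d$, and a block has length $dL$. Between its start and its end, a track has

$$m_0=MdL=d^52^{11d}$$

sites. There are $2wm_0$ tuples. At most $2wm_0$ arcs lie inside segments. At most $2wm_0$ arcs join segments of one layer, since a segment has at most one successor for each color. Every layer begins at $x=0^d$ and finishes at $x=1^d$, so there are at most $Mw^2d^4+w$ other arcs. For large $d$, any set of these tracks therefore has size at most $8wm_0$.

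**Lemma 11** *Take any $q$ of these tracks and one play on each. The plays contain at least $qm_0/80$ distinct configurations.*

*Proof*: By deleting loops, we may assume that no play repeats a configuration. Give a configuration weight $1/g$ if it is contained in exactly $g$ of the $q$ tracks. The total weight of all the plays is then at most the number of distinct configurations. It suffices to show that the play on each track $i$ has weight at least $m_0/80$.

By lemma 9 and (F1), this play contains $Md/2$ crossings of units with disjoint bodies, such that at least $d$ blocks are occupied at every time in these bodies. We show that each body has weight at least $L/40$. The total is then at least $MdL/80=m_0/80$.

If track $j$ contains a site of track $i$ in block $\beta$, then $a_j(\beta)=a_i(\beta)$. Each configuration in the body occupies at least $d-1$ blocks other than the first. By lemma 10(i), its weight is at least $1/d$. So we are done if the body has at least $dL$ times.

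Suppose it has fewer. Let $\mathcal B$ consist of $d-1$ blocks, other than the first, that are occupied when the crossing starts. Blocks have length $dL$. By (F2), every configuration in the body occupies $\beta$ or $\beta-1$ for each $\beta\in\mathcal B$. So any other track containing one of these configurations belongs to the set $J$ of other tracks that match $i$ on $\mathcal B$. By lemma 10(i), $|J|<d$.

By lemma 10(ii), the members of $J$ agree in color with track $i$ at most $2d^3$ times in total over the $d^3$ layers of the unit. Hence in at least $d^3/2$ layers, at most four members of $J$ have the color of track $i$.

Cut the crossing of the unit into crossings of pairs of segments, by (F1). For each pair in one of those layers, lemma 8 gives $d-1$ configurations that occupy both segments. By (F4), each is contained in at most five tracks. The weight of the body is therefore at least

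$$\frac{d^3}{2}\cdot2^{d-1}\cdot\frac{d-1}{5}\ \ge\ \frac{L}{40}.\qquad\square$$

We can now prove the main result.

**Theorem 3** *There is a constant $\gamma>0$ with the following property. For all large $n$ and all $k$ with $2\le k\le n/2$, there are a graph with $n$ observed variables and an identifiable effect $P_X(Y)$, with single variables $X,Y$ and with $k$ c-components, such that every extended derivation of $P_X(Y)$ involves at least $2\gamma kn$ regimes and has length at least $\gamma kn$.*

*Proof*: Choose the largest $d$ with $8wm_0\le n/2$. Increasing $d$ by one multiplies $m_0$ by at most $2^{16}$, so $n<2^{20}wm_0$. For large $n$ this gives $k\le2^{12d}$, and we may take $q=k-1$ of the tracks constructed above.

The graph of section five then has at most $8wm_0+k\le n$ observed nodes. Add isolated nodes to reach $n$. By lemma 4, $P_X(Y)$ is identifiable and has $k$ c-components.

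By lemmas 7 and 11, the invariances of any extended derivation involve at least

$$\frac{(k-1)m_0}{80}\ \ge\ \frac{kn}{160\cdot2^{20}w}$$

regimes. Each invariance involves at most two. Take $\gamma=1/(320\cdot2^{20}w)$. □

Theorems 2 and 3 together give the sharp form of the completeness theorem.

**Theorem 4** *The three rules derive every identifiable effect on $n$ observed variables with at most $2n^2+n$ applications. The worst-case length of a shortest derivation is $\Theta(n^2)$. Among effects with $k$ c-components it is $\Theta(kn)$, uniformly for $2\le k\le n/2$. These orders do not change if all invariances are added to the calculus as rules.*

## 7 Conclusion

We have shown that the do-calculus is complete with quadratically many rule applications and that this order cannot be reduced. Treating the c-components one at a time is optimal in the worst case, up to a constant factor, even for one treatment and one outcome.

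The lower bound counts the hypothetical experiments that a derivation must mention. It persists if all constraints within a single regime are granted for free, including conditional independences and Verma constraints. The reason is that each regime of the family in lemma 5 is taken from a true model.

The bound is asymptotic, and its constant, which we have not optimized, is very small. It makes no claim about derivations whose terms mention unobserved variables. The graphs that attain it have on the order of $kn$ edges, and we leave open the corresponding question for graphs of bounded degree.
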